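# Deciding Autonomous Decisiveness by Folding Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autonomous-decisive system, as defined by Rakow, takes only actions that are best according to its current belief, and performs as well as any strategy that reads the observations directly. Her theorem states that, for a finite doxastic model with prioritized LTL goals, one can decide whether some belief formation and some strategy yield such a system, and synthesize them if so. Beliefs are formed from the observed history, and the strategy sees only the beliefs. We give an elementary proof. It rests on one lemma, which folds an arbitrary winning strategy into a machine of bounded size. The only imported result is the translation of LTL into Büchi automata. No synthesis theorem, determinization, tree automaton or parity game is used. The proof also closes a gap in the last step of the original sketch.

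## 1 Introduction

An autonomous vehicle turns its observations into beliefs, and its beliefs into actions. Its designer wants to know early on whether the beliefs it can represent suffice for its mission. Rakow [15] formalized this question, and her main theorem states that it is decidable.

The proof sketch in [15] modifies the given worlds and calls LTL synthesis [13] on the results. Behind these calls stand the determinization of Büchi automata and the emptiness test for Rabin tree automata. Moreover, the problem asks for two functions, the second of which sees only the output of the first. A single synthesized strategy need not split in this way (Example 2). The known remedy is pipeline synthesis [14, 8], which requires further constructions on tree automata.

In this paper we replace this machinery by one argument. We rank the situations that a winning strategy can meet. Whenever two histories order their ranks alike, we let the strategy continue from the better one. The result is still winning and has bounded memory. Applying this twice bounds both the belief formation and the strategy, so the decision procedure only has to try finitely many machines.

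As in [15], the model is finite and the belief is a function of the observed history. Goals are arbitrary LTL formulae, observation is partial, and no memory bound is assumed.

**Outline.** Sect. 2 recalls the framework. Sect. 3 defines autonomous-decisive systems, proves the folding lemma and derives the theorem. We discuss earlier work in Sect. 4 and conclude in Sect. 5.

## 2 Ingredients of the Framework

The notions of this section and of Sect. 3.1 are those of [15], in lighter notation.

**Worlds and Goals.** A *world* $W$ is a finite Kripke structure with a set of initial states. A state $s$ is labelled with a set $L(s)$ of propositions. Edges are labelled with sets of pairs $(a,e)$, where $a$ belongs to the finite set $A$ of actions of the system *ego* and $e$ is an action of the environment. Every pair is available at every state. We write $s\xrightarrow{a}s'$ if the edge $(s,s')$ carries $(a,e)$ for some $e$.

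A *goal list* $\psi$ is a finite set of LTL formulae with priorities in $\{1,\dots,g\}$. For $0\le k\le g$, let $\psi_k$ be the conjunction of the goals of priority at most $k$.

**Observations.** For a finite set $P$ of propositions, the *$P$-history* of an initial path $s_0\dots s_t$ is the word $(L(s_0)\cap P)\dots(L(s_t)\cap P)$. Ego acts in a design-time world $W_D$, where it observes a set $O$ of propositions.

**Beliefs and Knowledge.** A *reality* $r=(W_r,S_r)$ is a world with a set of current states. A *belief* $B$ is a finite set of realities, and $P_B$ is the set of their propositions. Ego has a finite nonempty set $\mathbb B$ of possible beliefs.

Each state $s$ of $W_D$ carries a finite *knowledge base* $K(s)$. Each entry asserts or denies that some LTL formula holds on all paths from the initial states, or from the current states, of all realities of a belief. We write $B\models K(s)$ if $B$ satisfies all entries.

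**Definition 1 (belief formation, knowledge-consistent).** A *belief formation* is a function $\beta:(2^O)^+\to\mathbb B$. It is *knowledge-consistent* if $\beta(h)\models K(s)$ whenever $h$ is the $O$-history of an initial path of $W_D$ that ends in $s$.

In [15], the belief formation has the knowledge base $K_h$ of the history $h$ as a second argument. This is treated as determined by $h$ and is dropped from the notation. We follow that convention. Definition 1 agrees with [15] when $h$ determines the knowledge base, and otherwise demands consistency with every knowledge base that is possible after $h$. The values of $\beta$ on words that are not histories play no role.

**Example 1 (A Fork).** Ego stands at a fork and can go *left* or *right*. There are two initial states, which differ in an observable signpost. Following the signpost leads to a sink labelled *goal*, and the other action leads to an unlabelled sink. The only goal is $\Diamond\,\mathit{goal}$, and all knowledge bases are empty.

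Ego has one possible belief $B$, with one reality. In this reality both actions lead from the initial state to a sink labelled *goal*, which is the current state.

## 3 Deciding Autonomy

### 3.1 Strategies and Autonomous-Decisive Systems

For finite nonempty alphabets $X$ and $Y$, a *strategy* is a function $\sigma:X^+\to Y$. We write $\bar\sigma(h)$ for the sequence of its values on the nonempty prefixes of $h$. Its *plays* are the infinite words $(x_0,y_0)(x_1,y_1)\dots$ with $y_t=\sigma(x_0\dots x_t)$.

A strategy $\sigma:(2^P)^+\to A$ is called *$P$-truth-observing*. An initial path *follows* $\sigma$ if $s_t\xrightarrow{a_t}s_{t+1}$ for all $t$, where $a_t$ is the value of $\sigma$ on the $P$-history of $s_0\dots s_t$. The *level* of $\sigma$ in $W$ is the largest $k$ such that all infinite initial paths following $\sigma$ satisfy $\psi_k$. Let $\mathrm{opt}(W,P)$ be the largest level of a $P$-truth-observing strategy in $W$.

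**Definition 2 (dominant, choice).** A *possible-worlds strategy* for a belief $B$ is a $P_B$-truth-observing strategy. It is *dominant* if in every reality $r\in B$ it does at least as well as any other, that is, if its level in $W_r$ is $\mathrm{opt}(W_r,P_B)$.

An action $a$ is a *choice* of $B$ if some dominant strategy outputs $a$ on the $P_B$-history of every initial path to a current state, in every reality of $B$. We write $\mathit{Act}(B)$ for the set of choices.

In the terms of [15], these are the current-state choices of the dominant, current-state decisive strategies.

A *doxastic strategy* is a strategy $\delta:\mathbb B^+\to A$. Together with a belief formation $\beta$, it acts as the $O$-truth-observing strategy $h\mapsto\delta(\bar\beta(h))$. The *level* of $(\beta,\delta)$ is the level of this strategy in $W_D$. The pair *achieves $\psi$ up to $n$* if its level is at least $n$.

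**Definition 3 (autonomous-decisive system).** The pair $(\beta,\delta)$ is *autonomous-decisive* if

1. $\delta(\bar\beta(h))\in\mathit{Act}(\beta(h))$ for every $O$-history $h$ of $W_D$, and
2. no $O$-truth-observing strategy does strictly better, that is, the level of the pair is $\mathrm{opt}(W_D,O)$.

**Example 2 (One Strategy Is Not Enough).** In Example 1 every possible-worlds strategy is dominant, so both actions are choices of $B$. The strategy $\sigma$ that follows the signpost has level 1 and takes only such actions. From a strategy of this kind, the sketch in [15] defines $\delta(\bar\beta(h)):=\sigma(h)$.

Here this is not well defined, since both initial observations produce the belief history $B$. Every doxastic strategy takes the same first action in both initial states and has level 0. So no autonomous-decisive system exists, and a decision procedure has to take into account what the beliefs can tell $\delta$.

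### 3.2 Folding a Strategy

A *Büchi automaton* $\mathcal A$ is a nondeterministic finite automaton with states $Q$, initial states $Q_0$ and accepting states $F$. It accepts an infinite word if some run on it visits $F$ infinitely often. We import the following standard result.

**Fact ([18]).** From an LTL formula one can compute a Büchi automaton that accepts exactly the traces satisfying it.

Our automata describe failures. A strategy *avoids* $\mathcal A$ if $\mathcal A$ accepts none of its plays. A *machine* is a deterministic Mealy machine, possibly infinite, which we also regard as the strategy it computes.

Whether a finite machine avoids $\mathcal A$ is decidable: we search their product for a reachable cycle through an accepting state. By the Fact, the same search decides $B\models K(s)$.

Put $N(d)=(d+2)^{2d+2}$. With a single colour, the next lemma says that $N(d)$ memory states always suffice. Further colours will be needed in Sect. 3.3.

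**Lemma 1 (Folding).** *Let $\sigma:X^+\to Y$ avoid a Büchi automaton $\mathcal A$ with $d$ states, and let $c$ map $X^*$ to any set of colours. There is a machine that avoids $\mathcal A$ and whose states each carry a word of $X^*$, such that*

*(a) the initial state carries the empty word $\varepsilon$;*

*(b) on input $x$, a state carrying $h$ outputs $\sigma(hx)$ and moves to a state carrying a word of colour $c(hx)$;*

*(c) for each colour, at most $N(d)$ states carry a word of that colour.*

**Proof.** *Ranks.* Let $R(h)$ be the set of states that $\mathcal A$ can reach by reading the inputs $h$ paired with the outputs $\bar\sigma(h)$. Form a graph on the pairs $(h,q)$ with $q\in R(h)$. It has an edge $(h,q)\to(hx,q')$ whenever $\mathcal A$ can move from $q$ to $q'$ on the letter $(x,\sigma(hx))$. Call this edge accepting if $q\in F$.

Write $u\succ v$ if some path from $u$ to $v$ contains an accepting edge. An infinite chain $u_0\succ u_1\succ\cdots$ would give an accepting run on a play of $\sigma$. So there is none, and $\rho(u)=\sup\{\rho(v)+1: u\succ v\}$ defines an ordinal *rank*. Writing $\rho_h(q)$ for $\rho(h,q)$, we have for every edge

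$$\rho_{hx}(q')\le\rho_h(q),\qquad\text{strictly if } q\in F.\tag{1}$$

Add to every $R(h)$ a dummy element $\bot$ of rank 0. Call $h$ and $h'$ *similar* if they have the same colour, $R(h)=R(h')$, and

$$\rho_h(p)\le\rho_h(q)\iff\rho_{h'}(p)\le\rho_{h'}(q)\qquad\text{for all }p,q\in R(h).$$

*The machine.* Fix enumerations of $Q\cup\{\bot\}$ and of $X^*$. We use them to list sets and to break ties. A state consists of a word $h$ and a finite list of elements of $R(h)$. The initial state is $\varepsilon$ with the list of all of $R(\varepsilon)$. On input $x$, the machine outputs $\sigma(hx)$ and performs two operations.

- **Step.** Replace $h$ by $hx$. Replace each entry $p$ of the list by an element $p'\in R(hx)$ of the largest rank subject to $\rho_{hx}(p')\le\rho_h(p)$. One exists, because $\bot$ satisfies the constraint. Then append all of $R(hx)$ to the list.
- **Jump.** Keep the list, say $p_1\dots p_\ell$. Replace $hx$ by a similar word $h'$ for which $(\rho_{h'}(p_1),\dots,\rho_{h'}(p_\ell))$ is lexicographically least.

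This machine satisfies (a) and (b).

*It avoids $\mathcal A$.* Suppose that $q_0q_1\dots$ is an accepting run on one of its plays. Let the run advance from $q_t$ to $q_{t+1}$ in the step of round $t$, and rest during the jump. By induction, its state always lies in $R$ of the word currently carried, and each step follows an edge of the graph. So at every moment the run has a rank, and so has every position of the list, namely that of its entry. Jumps may change these ranks, but they preserve all comparisons between them. We make two observations.

(i) *The rank of each position $j$ is eventually constant*, say equal to $\lambda_j$. Indeed, once position $j$ exists, the tuple of ranks of the first $j$ positions never increases lexicographically. A step raises none of these ranks, and in a jump $hx$ is itself a candidate. The lexicographic order on $j$-tuples of ordinals is a well-order.

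(ii) Say that a position *covers* the run if its rank is at least that of the run. *A position that covers the run does so forever.* In a step, (1) makes the new state of the run a candidate for the new entry, and a candidate of the largest rank is taken. A jump preserves the comparison.

Some position covers the run initially. Among all positions that ever cover it, choose $j$ with $\lambda_j$ least. Wait until $j$ covers the run and its rank no longer changes. At some later step the run leaves an accepting state, so by (1) its rank drops below $\lambda_j$. In this step the new state of the run is appended at some position $k$.

Now $k$ covers the run and has a smaller rank than $j$. Its rank stays smaller: steps do not raise the rank of $k$ and do not change that of $j$, and jumps preserve comparisons. Hence $\lambda_k<\lambda_j$, contradicting the choice of $j$.

*Counting.* Equal entries are updated alike, and an entry that repeats an earlier one never decides a lexicographic comparison. We may therefore keep only the first occurrence of each entry. This changes neither the words carried nor the outputs. We also discard unreachable states.

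A state reached by a jump is determined by its list and the similarity class of its word. For a fixed colour, these are specified by saying, for each of the $d+1$ elements of $Q\cup\{\bot\}$, either that it is absent, or where it stands in the list and how many elements have smaller rank. Counting the initial state too, there are at most $((d+1)^2+1)^{d+1}+1\le N(d)$ states per colour. This proves (c). ∎

### 3.3 Folding a Pair of Strategies

Let $\mathcal A$ be a Büchi automaton over $X\times Y\times Z$. A pair of strategies $\beta:X^+\to Y$ and $\delta:Y^+\to Z$ *avoids* $\mathcal A$ if the joint strategy $h\mapsto(\beta(h),\delta(\bar\beta(h)))$ does.

**Lemma 2 (Folding Twice).** *Let $\mathcal A$ have $d$ states, and put $m=N(d)$. If some pair avoids $\mathcal A$, then so does a pair of machines with at most $m\,N(dm)$ states each.*

**Proof.** *First fold.* Let $(\beta,\delta)$ avoid $\mathcal A$. Apply Lemma 1 to the joint strategy, with the colouring $c=\bar\beta$. Thus jumps never alter what $\delta$ has seen. By (c), we can name the states of colour $w\in Y^*$ by pairs $(w,i)$ with $i\in[m]=\{1,\dots,m\}$. By (a), we can let $(\varepsilon,1)$ be the initial state.

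By (b), on input $x$ the state $(w,i)$ outputs $(y,\delta(wy))$ for some $y$, and moves to some $(wy,i')$. Record this as $T_w(i,x)=(y,i')$, with arbitrary values if $(w,i)$ is not a state. Each $T_w$ belongs to the finite set $\mathcal T$ of *tables* $[m]\times X\to Y\times[m]$.

*Tables as outputs.* A *coordinator* is a machine $C$ with inputs $Y$ and outputs $\mathcal T\times Z$ whose output table depends only on its current state $u$. Denote this table by $T^u$. A coordinator defines a pair of machines.

- The machine $\delta_C$ is $C$ with the tables removed from the output.
- The machine $\beta_C$ has states $(u,i)$ and starts at the initial state of $C$ with $i=1$. On input $x$ it looks up $(y,i')=T^u(i,x)$, outputs $y$ and moves to $(u',i')$, where $u'$ is the $y$-successor of $u$.

Let $\mathcal A'$ have states $Q\times[m]$, initial states $Q_0\times\{1\}$ and accepting states $F\times[m]$. On the letter $(y,T,z)$ it can move from $(q,i)$ to $(q',i')$ if, for some $x$, we have $T(i,x)=(y,i')$ and $\mathcal A$ can move from $q$ to $q'$ on $(x,y,z)$. Then

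$$C\text{ avoids }\mathcal A'\iff(\beta_C,\delta_C)\text{ avoids }\mathcal A.\tag{2}$$

Indeed, take an accepting run $(q_t,i_t)_t$ on a play of $C$. The witnesses $x_t$ of its transitions form an input of the pair, and $(q_t)_t$ is an accepting run on the resulting play. Conversely, take an accepting run $(q_t)_t$ on a play of the pair. Adding the second components $i_t$ of the states of $\beta_C$ gives an accepting run on a play of $C$.

*Second fold.* Consider the coordinator with states $Y^*$ that starts at $\varepsilon$ and, on input $y$, moves from $w$ to $wy$ with output $(T_w,\delta(wy))$. Its pair has the same plays as the machine of the first fold. By (2), it avoids $\mathcal A'$.

Apply Lemma 1 to its strategy, with a single colour. We obtain a machine $C$ with at most $N(dm)$ states that avoids $\mathcal A'$. By (b), a state carrying $w$ outputs the table $T_w$ on every input, so $C$ is a coordinator. By (2), $(\beta_C,\delta_C)$ is the required pair. ∎

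### 3.4 The Decision Procedure

**Theorem 1 (Autonomous Decisiveness).** *Let a finite doxastic model without belief formation, $(W_D,\psi,K,O,\mathbb B)$, and a level $n$ be given. It is decidable whether there are a knowledge-consistent belief formation $\beta:(2^O)^+\to\mathbb B$ and a doxastic strategy $\delta$ such that $(\beta,\delta)$ is autonomous-decisive and achieves $\psi$ up to $n$. If so, such $\beta$ and $\delta$ can be computed as finite machines.*

**Proof.** Given a Büchi automaton, we can decide whether some strategy, or some pair, avoids it. We try all machines within the bound of Lemma 1 (with one colour) or of Lemma 2. This also finds a witness if there is one. Avoiding several automata is the same as avoiding their disjoint union.

We use two kinds of automata. Their $t$-th input letter consists of an observation $o_t\in2^P$, possibly a belief $B_t$, and an action $a_t$. A path of a world $W$ *matches* the input if $L(s_t)\cap P=o_t$ at all its positions.

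- $\mathrm{Fail}(W,P,k)$ guesses a matching infinite initial path with $s_t\xrightarrow{a_t}s_{t+1}$ for all $t$, and runs the automaton for $\neg\psi_k$ on its trace. A strategy or pair avoids it iff its level in $W$ is at least $k$.
- $\mathrm{Bad}(W,P,\gamma)$ guesses a matching finite initial path $s_0\dots s_t$. It enters an accepting sink if $s_t$ and the $t$-th letter satisfy the condition $\gamma$.

First, we compute $\mathrm{opt}(W,P)$ for all the worlds and sets $P$ that occur in Definitions 2 and 3. It is the largest $k$ for which some strategy avoids $\mathrm{Fail}(W,P,k)$.

Second, we compute each $\mathit{Act}(B)$. By Definition 2, $a\in\mathit{Act}(B)$ iff a single strategy avoids, for all $r\in B$, both

$$\mathrm{Fail}\big(W_r,P_B,\mathrm{opt}(W_r,P_B)\big)\quad\text{and}\quad\mathrm{Bad}\big(W_r,P_B,\ s_t\in S_r\wedge a_t\ne a\big).$$

Finally, if $n>\mathrm{opt}(W_D,O)$, the answer is no. Otherwise, by Definitions 1 and 3, a pair $(\beta,\delta)$ has the required properties iff it avoids both

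$$\mathrm{Fail}\big(W_D,O,\mathrm{opt}(W_D,O)\big)\quad\text{and}\quad\mathrm{Bad}\big(W_D,O,\ B_t\not\models K(s_t)\ \vee\ a_t\notin\mathit{Act}(B_t)\big).$$

We decide whether such a pair exists, and find one, as above. ∎

**Remark (Other Readings).** Some phrases in [15] admit a second reading. The proof adapts as follows.

- If "up to $n$" means a level of exactly $n$, answer no unless $n=\mathrm{opt}(W_D,O)$.
- If a condition is meant only for histories that the system itself produces, let the path guessed by $\mathrm{Bad}$ respect the actions $a_t$.
- "Dominant" may mean that no strategy is strictly better or, as in the sketch in [15], that the least level over the realities is as large as possible. The second test works for any vector $(k_r)_{r\in B}$ of levels, with or without the automata $\mathrm{Bad}$. Without them, it tells us which vectors can be met. We then run the full test on the maximal such vectors, or on the largest constant one, respectively.

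## 4 Related and Future Work

The framework and Theorem 1 are due to Rakow [15], as is the plan of first computing the optimal levels and the sets $\mathit{Act}(B)$. Her later report [16] restates the theorem and again argues through a truth-observing strategy on a modified world.

A belief formation followed by a doxastic strategy is a pipeline of two processes. Pnueli and Rosner [14] and Kupferman and Vardi [8] showed that pipeline synthesis is decidable and has finite-state solutions, using automata on infinite trees. Extensions appear in [5, 1]. So the existence of computable memory bounds in Lemmas 1 and 2 is classical. Our contribution is the direct proof, which we have not seen elsewhere.

Safraless synthesis [9], bounded synthesis [17] and the antichain algorithm of [4] also work with an automaton for the failures, and our search through small machines is the idea of [17]. These methods remove determinization from the algorithm, but they obtain the bound that makes them complete from a determinization theorem. Lemma 1 supplies a bound directly.

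The parts of the argument have known ancestors. Ordinal ranks on run graphs are progress measures in the sense of Klarlund [7]. Continuing from a history with a lexicographically least measure is the idea behind the signature proof of positional determinacy [3]. Lists ordered by age, from which merged entries are removed, occur in determinization [10, 12] and resemble the appearance records of [6]. Casares and Ohlmann [2] relate memory to well-founded structures in general. The coordinator of Lemma 2 is the common-information device of Nayyar, Mahajan and Teneketzis [11].

Our search is exhaustive, and we make no claim about its efficiency. Encoding the automata of Sect. 3.4 for a bounded synthesis tool would be a natural next step. Another is to study belief formations that read a knowledge base which the observed history does not determine. We have not treated that extension.

## 5 Conclusion

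For finite doxastic models with beliefs formed from the observed history, every requirement on an autonomous-decisive system says that some Büchi automaton is avoided. Folding once bounds the strategies needed to evaluate a belief. Folding twice bounds the belief formation and the doxastic strategy together, while keeping the observations hidden from the latter. Decidability and synthesis then follow by a finite search.
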